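\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\def\E{\mathbb E}\def\bP{\mathbb P}\def\R{\mathbb R}\def\bH{\mathbb H}
\def\bA{\mathbb A}\def\bB{\mathbb B}
\def\cC{\mathcal C}\def\cE{\mathcal E}\def\cF{\mathcal F}\def\cJ{\mathcal J}
\def\cK{\mathcal K}\def\cL{\mathcal L}\def\cM{\mathcal M}\def\cQ{\mathcal Q}
\def\cR{\mathcal R}\def\cS{\mathcal S}\def\cV{\mathcal V}\def\cZ{\mathcal Z}
\def\e{\varepsilon}\def\Th{\Theta}\def\La{\Lambda}\def\wh{\widehat}
\def\tr{\operatorname{tr}}\def\dist{\operatorname{dist}}\def\Var{\operatorname{Var}}
\def\lan{\langle}\def\ran{\rangle}
\allowdisplaybreaks

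\title{\bf Forward-Backward Stochastic Linear-Quadratic Controls with Random Coefficients: Existence of Equilibrium Strategies without Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study time-inconsistent linear-quadratic control of decoupled forward-backward stochastic differential equations with bounded coefficients adapted to a Brownian filtration. The equilibrium Riccati equation is then an infinite, non-symmetric system of quadratic backward stochastic differential equations. We prove that it has a bounded solution on every finite horizon. This gives a closed-loop strategy satisfying the equilibrium condition at almost every time. The dimensions of the state and the control are arbitrary, the control enters the diffusion, and no Markov structure is imposed. We assume that the weights are nonnegative and log-Lipschitz in the initial time, that the control weight is uniformly positive, that three of the coefficients have continuous paths, and that the deterministic weight of the initial value of the backward state dominates, in a precise sense, the weight of its martingale integrand. Under these assumptions there can be a continuum of equilibria. Without the domination condition there can be no equilibrium in our class of strategies with bounded cost. The proof combines two matrix-convex quantities with a construction that turns approximate solutions into an exact one on the original filtration.
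\end{abstract}

\section{Introduction}

On a complete probability space, let $\{\cF_t\}_{t\ge0}$ be the augmented filtration of a one-dimensional Brownian motion $W$, and write $\E_t=\E[\,\cdot\,|\cF_t]$. Given $0\le t<T$ and $x\in L^2_{\cF_t}(\Omega;\R^n)$, the state $(X,Y,Z)\in\R^n\times\R^m\times\R^m$ obeys the forward-backward stochastic differential equation (FBSDE)
\begin{equation}\label{state}
\begin{cases}
dX=(AX+Bu)ds+(CX+Du)dW,\\
dY=-(\wh AX+\wh Bu+\wh CY+\wh DZ)ds+ZdW,\\
X(t)=x,\quad Y(T)=HX(T).
\end{cases}
\end{equation}
The control $u$ is $\R^k$-valued, progressively measurable and square integrable. Its cost is
\begin{align}
\cJ(t,x;u)=\frac12\E_t\Big[&\int_t^T\big(\lan Q(t,s)X,X\ran+\lan R(t,s)u,u\ran+\lan M(t,s)Y,Y\ran+\lan N(t,s)Z,Z\ran\big)ds\nonumber\\
&+\lan G_1(t)X(T),X(T)\ran+\lan G_2(t)Y(t),Y(t)\ran\Big].\label{cost}
\end{align}
Following L\"u, Ma and Wang \cite{LMW}, we call this {\bf Problem (TI-FBSLQ)}. In the present paper all the data except $G_2$ are random.

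The problem is time-inconsistent for two reasons. The weights depend on the initial time, and, as Wang, Yong and Zhou \cite{WYZ} observed, the backward equation by itself destroys dynamic programming. One therefore looks for equilibria \cite{BKM,HJZ,Yong}. For deterministic coefficients, L\"u and Ma \cite{LM} characterized closed-loop equilibria by a non-symmetric equilibrium Riccati equation (ERE) and solved it in a one-dimensional case. L\"u, Ma and Wang \cite{LMW} solved it in all dimensions, under positivity and monotonicity conditions, by estimating the equilibrium value.

Random coefficients change the nature of the question. Already for the time-consistent forward problem, the Riccati equation becomes a matrix backward stochastic differential equation (BSDE) that is quadratic in its martingale part when $D\ne0$. Its solvability, which goes back to Bismut \cite{Bismut} and was listed as open by Peng \cite{Peng}, was proved by Tang \cite{Tang} with the help of the underlying optimal control problem. An equilibrium solves no such problem. Closed-loop equilibria with random coefficients were studied by T.~Wang \cite{TW} for mean-variance and hedging problems with scalar wealth. We know of no general existence theorem for \eqref{state}--\eqref{cost} with random coefficients.

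Nor does the literature on quadratic BSDE systems known to us supply one. Such systems can fail to have a solution \cite{FdR}. Existence is known for small data \cite{Tev}, for Markovian systems with a Lyapunov function \cite{XZ}, and for diagonal, triangular and related structures \cite{FHT,HT,JZ}. S.~Wang \cite{SW} recently proved existence and generic uniqueness for a system arising in a two-player game. The system below is non-Markovian and fully coupled, and it has a continuum of components.

We write $|\cdot|$ for Frobenius and Hilbert norms, and $\cC$ for generic constants. A process $z$ is in BMO if $\E_\tau\int_\tau^T|z|^2ds\le\cC$ for all stopping times $\tau$. Let $\bH_0$ be the Sobolev space $H^{3/4}(0,T)$ of functions with values in the symmetric $n\times n$ matrices. Sets that are bounded in the Lipschitz norm are relatively compact in $\bH_0$, and
\begin{equation}\label{sob}
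|\varphi(t)|\le\cC|\varphi|,\qquad|\varphi(t)-\varphi(t')|\le\cC|t-t'|^{1/4}|\varphi|,\qquad\varphi\in\bH_0.
\end{equation}
The following conditions are required almost surely for all $t,t',s\in[0,T]$.

\medskip\noindent{\bf(H1)} All the data are uniformly bounded. The coefficients of \eqref{state} and $Q(t,\cdot)$, $R(t,\cdot)$, $M(t,\cdot)$, $N(t,\cdot)$ are progressively measurable, $H$ and $G_1(t)$ are $\cF_T$-measurable, and $G_2$ is deterministic. The processes $D$, $R(t,\cdot)$ and $N(t,\cdot)$ have continuous paths.

\medskip\noindent{\bf(H2)} The weights are symmetric and nonnegative, and there are $\delta,\lambda>0$ such that $R\ge\delta I$ and
$$
\mathsf W(t,\cdot)\le e^{\lambda|t-t'|}\,\mathsf W(t',\cdot),\qquad\mathsf W=Q,R,M,N,G_1,G_2.
$$
\noindent{\bf(H3)} $N(s,s)+\delta\wh D(s)^\top G_2(s)\wh D(s)\le G_2(s)$.

\begin{remark}
Each weight may carry its own positive Lipschitz discount factor, monotone or not. The last inequality in (H2) also holds for every uniformly positive weight that is Lipschitz in $t$. After decreasing $\delta$, (H3) holds if $G_2(s)-N(s,s)$ is uniformly positive, or if $\wh D=0$ and $N(s,s)\le G_2(s)$, or if $N=G_2=0$. It does not restrict the size of $T$, $H$, $D$, $M$ or $G_2$.
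\end{remark}

For an $\R^{k\times n}$-valued process $\Th$ put $A_\Th=A+B\Th$, $C_\Th=C+D\Th$ and $\wh A_\Th=\wh A+\wh B\Th$. Let $\Phi(t,\cdot)$ solve $d\Phi=A_\Th\Phi ds+C_\Th\Phi dW$ with $\Phi(t,t)=I$.

\begin{definition}\label{def}
A progressively measurable $\Th\in$ BMO is \emph{admissible} if $\E_t\int_t^T|\Th(s)\Phi(t,s)|^2ds\le\cC$ for all $t$. It is a \emph{closed-loop equilibrium strategy} if, in addition, for almost every $t$, all square integrable $\cF_t$-measurable $x,v$, and every sequence $\e_j\downarrow0$,
$$
\liminf_{j\to\infty}\frac{\cJ(t,x;u^{\e_j})-\cJ(t,x;\bar u)}{\e_j}\ge0\quad\text{a.s.}
$$
Here $\bar u=\Th\bar X$ and $u^\e=\Th X^\e+v\mathbf1_{[t,t+\e]}$, where $\bar X$ and $X^\e$ are the corresponding forward states.
\end{definition}

This is the notion of \cite{LM,LMW}, with two changes made to accommodate unbounded feedbacks: the admissibility condition and the exceptional set of times. With
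$$
\cZ=P_2C_\Th+\La_2,\qquad\cQ(t,s)=Q(t,s)+\Th^\top R(t,s)\Th+P_2^\top M(t,s)P_2+\cZ^\top N(t,s)\cZ,
$$
the ERE for $P_1=P_1(t,s)$, $\La_1=\La_1(t,s)$, $P_2=P_2(s)$ and $\La_2=\La_2(s)$ is
\begin{equation}\label{ERE}
\begin{cases}
-d_sP_1=\big(P_1A_\Th+A_\Th^\top P_1+C_\Th^\top P_1C_\Th+\La_1C_\Th+C_\Th^\top\La_1+\cQ\big)ds-\La_1dW,\\
-dP_2=\big(P_2A_\Th+\La_2C_\Th+\wh A_\Th+\wh CP_2+\wh D\cZ\big)ds-\La_2dW,\\
P_1(t,T)=G_1(t),\quad P_2(T)=H,
\end{cases}
\end{equation}
together with the diagonal condition
\begin{equation}\label{diag}
\cS(s,s)=0,\qquad\cS(t,s):=R(t,s)\Th+B^\top P_1+D^\top\big(P_1C_\Th+\La_1+P_2^\top N(t,s)\cZ\big)+F^\top G_2(t)P_2,
\end{equation}
where $F=\wh B+P_2B+\La_2D+\wh DP_2D$. Condition \eqref{diag} is a linear equation for $\Th(s)$ with the matrix
$$
\cK=R(s,s)+D^\top\big(P_1(s,s)+P_2^\top N(s,s)P_2\big)D.
$$
In a \emph{solution}, $(P_1(\cdot,s),P_2(s))$ is a bounded continuous adapted process in $\bH_0\times\R^{m\times n}$, $P_1\ge0$, and $(\La_1,\La_2)$ is in BMO with values in the same space. Thus $\La_1(s,s)$ makes sense by \eqref{sob}. Setting $\La_1=\La_2=0$ gives the equation of \cite{LMW}.

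\begin{proposition}\label{ver}
Under {\rm(H1)--(H2)}, the relation \eqref{diag} is a bijection between the solutions of the ERE and the closed-loop equilibrium strategies.
\end{proposition}

Our main result is the following.

\begin{theorem}\label{main}
Under {\rm(H1)--(H3)}, the ERE \eqref{ERE}--\eqref{diag} has a solution. Hence Problem {\rm(TI-FBSLQ)} has a closed-loop equilibrium strategy.
\end{theorem}

The second theorem explains the form of the first.

\begin{theorem}\label{sharp}
There are problems with $k=1$, $m=2$, weights independent of the initial time and $G_2>0$, of each of the following kinds:
\begin{enumerate}
\item[\rm(i)] $n=1$, {\rm(H1)--(H3)} hold, and there is a continuum of closed-loop equilibrium strategies;
\item[\rm(ii)] $n=2$, {\rm(H1)--(H2)} hold, and there is no closed-loop equilibrium strategy in the sense of Definition \ref{def}.
\end{enumerate}
\end{theorem}

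So both conclusions of \cite[Theorem 1.1]{LMW} can fail once the coefficients are random. In particular, the local contraction and continuation argument used there is not available. Our proof has three parts.
\begin{enumerate}
\item[(i)] The value $P_1+P_2^\top G_2P_2$, whose role was found in \cite{LMW}, is paired with a second, dual quantity. Together they give a priori bounds and a Lyapunov function with its minimum at any prescribed point.
\item[(ii)] We construct approximate solutions with small error in the mean. We do not show that they converge. Instead we study the random set of points from which the terminal value can be reached with arbitrarily small error.
\item[(iii)] By following this set we obtain one approximate solution whose error decays exponentially in its own quadratic variation. An exact solution lies close to it.
\end{enumerate}
The use of convex functions in (i) follows Kendall \cite{Ken}, Darling \cite{Dar} and Xing and \v Zitkovi\'c \cite{XZ}. The set in (ii) is analogous to the nodal set of Ma and Yong \cite{MY}. Part (iii) is modelled on the Mittag-Leffler argument and on shadowing in dynamics, and it ends with a weighted form of the contraction in \cite{Tev}.

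\begin{remark}
Theorem \ref{main} does not contain the deterministic theorem of \cite{LMW}, which needs neither (H3) nor continuity of $D$, and which assumes monotone rather than Lipschitz dependence on $t$. We do not know whether the continuity in (H1) can be removed, and we do not claim that (H3) is necessary for a given problem.
\end{remark}

\begin{remark}
Our assumptions cover the data of \cite[Example 1.1]{LMW}, where blow-up is asserted for $\dot P_1=P_1^2-2eP_2^2$, $\dot P_2=P_1P_2$, $P_1(2)=P_2(2)=1$. That system is in fact solvable on $[0,2]$: backward in time $P_1\ge0$ and $0<P_2\le1$, so $P_1\le1+4e$. This does not affect the main theorem of \cite{LMW}.
\end{remark}

Section \ref{s2} proves Proposition \ref{ver} and rewrites the ERE. Section \ref{s3} contains the a priori estimates. Section \ref{s4} solves a class of quadratic BSDEs in Hilbert space. Theorems \ref{main} and \ref{sharp} are proved in Sections \ref{s5} and \ref{s6}.

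\section{Preliminary results}\label{s2}

\subsection{Proof of Proposition \ref{ver}}

The argument adapts the spike variation of \cite{LM}. We use the standard estimate
\begin{equation}\label{std}
\E_t\Big[\sup_{[t,T]}(|X|^2+|Y|^2)+\int_t^T|Z|^2ds\Big]\le\cC\Big(|x|^2+\E_t\int_t^T|u|^2ds\Big).
\end{equation}
Write $\Phi=\Phi(0,\cdot)$. This matrix is invertible, and $\Phi(t,s)=\Phi(s)\Phi(t)^{-1}$.

\medskip{\bf Step 1.} Let $\Th$ be admissible, and let $(\Phi,\mathbf Y,\mathbf Z)$ be the matrix solution of \eqref{state} with $t=0$, $x=I$, $u=\Th\Phi$. Define $P_2=\mathbf Y\Phi^{-1}$, $\cZ=\mathbf Z\Phi^{-1}$ and $P_1\ge0$ by
\begin{equation}\label{rep}
\Phi(s)^\top P_1(t,s)\Phi(s)=\E_s\Big[\Phi(T)^\top G_1(t)\Phi(T)+\int_s^T\Phi^\top\cQ(t,r)\Phi\,dr\Big].
\end{equation}
By \eqref{std}, $P_1$ and $P_2$ are bounded, and $P_1$ is uniformly Lipschitz in $t$ because the weights are. Martingale representation in $\bH_0$ and It\^o's formula give \eqref{ERE}. The generator of $P_2$ is bounded by $\cC(1+|\Th|)(1+|\La_2|)$, and that of $P_1$ by $\cC(1+|\Th|^2+|\La_2|^2+(1+|\Th|)|\La_1|)$. It\^o's formula for $|P_2|^2$ and then for $|P_1|^2$ shows that $\La_2,\La_1\in$ BMO.

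Conversely, take a solution of the ERE. Then $\Th\in$ BMO. Along the closed-loop state, $\lan P_1(0,\cdot)\bar X,\bar X\ran+\delta\int|\Th\bar X|^2$ is a nonnegative local supermartingale, so $\Th$ is admissible. It\^o's formula, with \eqref{std} to remove the localization, shows that $(P_1,P_2)$ is the pair just defined. It remains to prove that an admissible $\Th$ is an equilibrium if and only if \eqref{diag} holds.

\medskip{\bf Step 2.} Put $v_\e=v\mathbf1_{[t,t+\e]}$, and let $(X',Y',Z',u')$ be the perturbed process minus the unperturbed one. With $P_1=P_1(t,\cdot)$ and $\Gamma=B^\top P_1+D^\top(P_1C_\Th+\La_1)$, the drift of $\lan P_1X',X'\ran$ is
$$
-\lan\cQ X',X'\ran+2\lan\Gamma X',v_\e\ran+\lan P_1Dv_\e,Dv_\e\ran.
$$
Since $\Gamma\in$ BMO, for localizing times $\tau$ we get
$$
\delta\,\E_t\int_t^\tau|\Th X'|^2ds\le\cC\sqrt\e|v|\Big(\E_t\sup_{[t,\tau]}|X'|^2\Big)^{1/2}+\cC\e|v|^2.
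$$
With the forward part of \eqref{std} this gives $\E_t\int_t^T|u'|^2ds\le\cC\e|v|^2$. So $u^\e$ is a control, and $0\le\cJ(t,0;u')\le\cC\e|v|^2$.

By It\^o's formula, $Y'=P_2X'+\varphi$ and $Z'=\cZ X'+P_2Dv_\e+\psi$, where
$$
-d\varphi=(Fv_\e+\wh C\varphi+\wh D\psi)ds-\psi dW,\qquad\varphi(T)=0.
$$
Define
$$
\omega_t(\e)=\E_t\int_t^{t+\e}\Upsilon ds,\qquad\Upsilon=1+|\Th|^2+|\La_1|^2+|\La_2|^2+|\Phi|^2+|\Th\Phi|^2+|\mathbf Z|^2.
$$
The pair $(\varphi,\psi)$ vanishes after $t+\e$, and $\E_t[\sup|\varphi|^2+\int|\psi|^2]\le\cC\e|v|^2\omega_t(\e)$. Expand the quadratic cost and apply It\^o's formula to $\lan P_1\bar X,X'\ran$ and $\lan G_2(t)\bar Y,\varphi\ran$. The cross term equals $\E_t\int_t^{t+\e}\lan\cS(t,s)\bar X,v\ran ds$, up to an error of at most
$$
\cC\,\E_t\int_t^{t+\e}(|\bar X|+|\bar u|+|\bar Z|)(|\varphi|+|\psi|)ds.
$$
Also $|\cS(t,s)-\cS(s,s)|\le\cC|t-s|^{1/4}\Upsilon^{1/2}$ by \eqref{sob}. Hence
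\begin{equation}\label{exp}
\cJ(t,x;u^\e)-\cJ(t,x;\bar u)=\E_t\int_t^{t+\e}\lan\cS(s,s)\bar X,v\ran ds+\cJ(t,0;u')+\rho_\e,
\end{equation}
with $|\rho_\e|\le\cC\e^{1/4}|v||\Phi(t)^{-1}x|\,\omega_t(\e)$.

\medskip{\bf Step 3.} At a Lebesgue point $t$ of $\E\Upsilon$, the series $\sum_l2^{3l/4}\omega_t(2^{-l})$ has finite mean. As $\omega_t$ is increasing, $\rho_\e=o(\e)$ almost surely. So \eqref{diag} implies the equilibrium property.

Conversely, let $t$ also be a Lebesgue point of $s\mapsto\cS(s,s)\Phi(s)\in L^1(\Omega)$. Along a suitable sequence $\e_j$, the equilibrium property and \eqref{exp} give $\lan\cS(t,t)x,v\ran+\cC|v|^2\ge0$ for all rational $x,v$. Hence $\cS(t,t)=0$. \qed

\subsection{The ERE as a BSDE in Hilbert space}

Choose $\kappa$, depending only on the bounds in (H1), such that $D^\top D\le\kappa I$ and $A_\Th+A_\Th^\top+C_\Th^\top C_\Th\le\kappa(I+\Th^\top\Th)$ for all matrices $\Th$. Put $c(s)=\frac\delta{2\kappa}e^{-\kappa s}$ and take as unknowns
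$$
y=(U,P_2),\quad U=P_1+c(s)I,\qquad z=(\La_1,\La_2),
$$
in $\bH=\bH_0\times\R^{m\times n}$. We suppress the running time $s$, so $U(t)$ stands for $U(t,s)$. The ERE becomes
\begin{equation}\label{bsde}
dy=-f\,ds+z\,dW,\qquad y_T=\xi:=(G_1(\cdot)+c(T)I,H).
\end{equation}
Here $f=(f_1,f_2)$, the component $f_2$ is the generator of $P_2$, and
\begin{align*}
f_1(t)&=U(t)A_\Th+A_\Th^\top U(t)+C_\Th^\top U(t)C_\Th+\La_1(t)C_\Th+C_\Th^\top\La_1(t)+\cR(t),\\
\cR(t)&=\cQ(t)+c\big(\kappa I-A_\Th-A_\Th^\top-C_\Th^\top C_\Th\big).
\end{align*}
If $U(s)>0$, then $\cK\ge\frac\delta2I$, so $\Th$ and $f$ are well defined. The matrix $\cR(t)$ is the sum of $\cQ(t)-\frac\delta2\Th^\top\Th$ and a nonnegative matrix independent of $t$. Moreover $R-\frac\delta2I$ satisfies the last inequality of (H2) with $2\lambda$ in place of $\lambda$. Therefore
\begin{equation}\label{R}
\cR(t)\ge\tfrac\delta2\Th^\top\Th,\qquad\cR(t)\le e^{2\lambda|t-t'|}\cR(t').
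\end{equation}

We regard $f$ as a function of $(y,z)$ and of the parameters
$$
a=(s,D,R(\cdot),N(\cdot)),\qquad b=(A,B,C,\wh A,\wh B,\wh C,\wh D,Q(\cdot),M(\cdot)).
$$
Let $\bA$ and $\bB$ be the sets of all $a$ and $b$ that obey the bounds in (H1), the inequalities in (H2), and $N(s)\le G_2(s)$. They are compact metric spaces when we use the distance $|s-s'|^{1/4}$ for time and the $H^{3/4}$ norm for weights. Under (H1)--(H3) the data form a continuous adapted process $\alpha$ in $\bA$ and a progressively measurable process $\beta$ in $\bB$.

The matrix $\Th$ is affine in $z$, with linear part $-\cK^{-1}D^\top(\La_1(s)+P_2^\top N(s)\La_2+\La_2^\top G_2(s)P_2)$. Consequently
\begin{equation}\label{form}
f(a,b,y,z)=q(a,y)[z,z]+\ell(a,b,y)z+g(a,b,y),
\end{equation}
and the bilinear map $q$ does not depend on $b$. The maps $q,\ell,g$ are bounded and Lipschitz wherever $y$ is bounded and $U$ is uniformly positive.

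\section{A priori estimates for the ERE}\label{s3}

For a smooth function $h$ of $y$, let $h'=\nabla h\,z$ and $\cL h=\frac12\nabla^2h[z,z]-\nabla h\,f$. These are the martingale coefficient and the drift of $h(y)$ along \eqref{bsde}. If $f$ is replaced by $\mu f$ with $0\le\mu\le1$, the drift becomes
\begin{equation}\label{mu}
\mu\cL h+\tfrac12(1-\mu)\nabla^2h[z,z].
\end{equation}
For fixed $t$ and $U(t)>0$ define
$$
V(t)=U(t)+P_2^\top G_2(t)P_2,\qquad\cM(t)=\Xi\,U(t)^{-1}\Xi^\top,\qquad\Xi=\binom I{P_2}.
$$
Both are nonnegative and matrix-convex in $y$. Hence $|V(t)|^2$ and $|\cM(t)|^2$ are convex.

\begin{lemma}\label{id}
{\rm(i)} For every $t$, $\cL|\cM(t)|^2\ge-\cC(1+|\cM(t)|^2)$. Also, $\cL\cM(t)\ge-\cC(1+|z|)I$ wherever $y$ is bounded and $U$ is uniformly positive.

{\rm(ii)} At $t=s$, with $Z_0=P_2C+\La_2$,
\begin{align}
\cL V\ge{}&\tfrac\delta2\Th^\top\Th+Z_0^\top(G_2-N)Z_0-P_2^\top G_2\wh DZ_0-Z_0^\top\wh D^\top G_2P_2\nonumber\\
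&-V'C-C^\top V'-\cC(1+|U(s)|+|P_2|^2)I.\label{LV}
\end{align}
The constants in the first inequality of {\rm(i)} and in {\rm(ii)} depend only on the data.
\end{lemma}

\begin{proof}
(i) Drop the argument $t$. We have $\cM=(\Xi\Phi)(\Phi^\top U\Phi)^{-1}(\Xi\Phi)^\top$ and
$$
d(\Xi\Phi)=\mathsf b\Phi\,ds+\Sigma\Phi\,dW,\qquad d(\Phi^\top U\Phi)=\Phi^\top(-\cR\,ds+\widetilde\La\,dW)\Phi.
$$
Here $\widetilde\La=\La_1+UC_\Th+C_\Th^\top U$ and
$$
\Sigma=\binom{C_\Th}{\cZ},\qquad
\mathsf b=\begin{pmatrix}A&0\\-\wh A&-\wh C\end{pmatrix}\Xi+\binom B{-\wh B}\Th+\begin{pmatrix}0&0\\0&-\wh D\end{pmatrix}\Sigma.
$$
Put $J=U^{-1}\Xi^\top$ and $\cE=(\Sigma-J^\top\widetilde\La)U^{-1/2}$. It\^o's rule gives the algebraic identities
$$
\cM'=\Sigma J+\Xi U^{-1/2}\cE^\top,\qquad\cL\cM=\mathsf bJ+J^\top\mathsf b^\top+J^\top\cR J+\cE\cE^\top.
$$
The second assertion follows, since $\mathsf b$ is affine in $z$. By \eqref{R},
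$$
\cL|\cM|^2\ge|\cM'|^2+\delta|\Th J\cM^{1/2}|^2+2|\cE^\top\cM^{1/2}|^2+4\tr(\mathsf bJ\cM).
$$
Now use $\Xi J=\cM$, $\Sigma J=\cM'-\Xi U^{-1/2}\cE^\top$ and $|\Xi U^{-1/2}|^2=\tr\cM$ to get
$$
|\tr(\mathsf bJ\cM)|\le\cC\big(|\cM|^2+|\cM|^{1/2}|\Th J\cM^{1/2}|+|\cM||\cM'|+|\cM||\cE^\top\cM^{1/2}|\big).
$$
Young's inequality gives the first assertion.

(ii) We have $-\cL V=f_1+f_2^\top G_2P_2+P_2^\top G_2f_2-\La_2^\top G_2\La_2$. As a polynomial in $\Th$ this equals $\mathcal H+\Th^\top\cS_0+\cS_0^\top\Th+\Th^\top\cK\Th$, where $\cS(s,s)=\cK\Th+\cS_0$ and $\mathcal H$ is the value at $\Th=0$. By \eqref{diag}, $\cL V=\Th^\top\cK\Th-\mathcal H$. The terms of $\mathcal H$ that involve $z$ are $Z_0^\top NZ_0$, the two terms with $\wh DZ_0$, and the left side of
\begin{multline*}
\La_1C+C^\top\La_1+P_2^\top G_2\La_2C+C^\top\La_2^\top G_2P_2-\La_2^\top G_2\La_2\\
=V'C+C^\top V'-Z_0^\top G_2Z_0+C^\top P_2^\top G_2P_2C.
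\end{multline*}
All remaining terms are bounded by $\cC(1+|U(s)|+|P_2|^2)$.
\end{proof}

We next cut off the equation. Let $\mathcal O$ be the finite-dimensional open convex set of pairs $(U(0),P_2)$ with $U(0)>0$. Take a compact convex $K^0\subset\mathcal O$ containing the values of $(G_1(0)+c(T)I,H)$, and a Lipschitz function $\chi^0$ with values in $[0,1]$ that vanishes outside $K^0$. The set
$$
K=\big\{(U,P_2)\in\bH:\ (U(0),P_2)\in K^0,\ U(t)\le e^{2\lambda|t-t'|}U(t')\text{ for all }t,t'\big\}
$$
is convex and contains $\xi$. Its elements are uniformly Lipschitz in $t$, so it is compact. Put
$$
\chi(y)=\chi^0(U(0),P_2)\,\big(1-\dist(y,K)/r\big)^+,
$$
with $r>0$ so small that $U$ is uniformly positive within distance $2r$ of $K$. Then $\chi f$ has the form \eqref{form} with globally bounded Lipschitz coefficients. Constants that may depend on $K$ are written $\cC_K$. By \eqref{sob}, on $K$,
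\begin{equation}\label{off}
\big|\cL V(t)-\cL V(s)\big|+\big|\cL|V(t)|^2-\cL|V(s)|^2\big|\le\cC_K|t-s|^{1/4}(1+|z|^2).
\end{equation}

\begin{lemma}\label{inv}
Let the parameters follow any progressively measurable process in $\bA\times\bB$. Let a bounded process $y$ solve $dy=-\mu f\,ds+z\,dW$ on $[s_0,s_1]$, where $\mu$ is progressively measurable and $0\le\mu\le\chi(y)$. If $y_{s_1}\in K$, then $y$ takes values in $K$.
\end{lemma}

\begin{proof}
Let $l$ be an affine function that is nonpositive on $K^0$. The drift of $(U(0),P_2)$ vanishes where $l>0$. So $(l(U(0),P_2)^+)^3$ is a bounded submartingale ending at $0$. Hence $(U(0),P_2)\in K^0$.

Set $\Th=0$ where $\mu=0$. With an auxiliary independent Brownian motion $W'$, solve
$$
dX=\mu A_\Th X\,dr+\mu C_\Th X\,dW+\sqrt{\mu-\mu^2}\,C_\Th X\,dW',\qquad X(s)=x.
$$
For every $t$, the process $\lan U(t)X,X\ran+\int\mu\lan\cR(t)X,X\ran dr$ is a local martingale. Taking $t=0$ and using \eqref{R} gives $\E\int\mu|\Th X|^2dr<\infty$, and so $\E\sup|X|^2<\infty$. Therefore
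$$
\lan U(t,s)x,x\ran=\E_s\Big[\lan U(t,s_1)X(s_1),X(s_1)\ran+\int_s^{s_1}\mu\lan\cR(t)X,X\ran dr\Big].
$$
The remaining inequality in the definition of $K$ now follows from \eqref{R}.
\end{proof}

\begin{proposition}\label{apriori}
Under {\rm(H1)--(H3)} there is a compact set $K^*\subset\mathcal O$, independent of $K^0$ and $\chi$, with the following property. If $y$ takes values in $K$, $z\in{\rm BMO}$, $dy=-\chi f\,ds+z\,dW$ and $y_T=\xi$, then $(U(0),P_2)$ takes values in $K^*$.
\end{proposition}

\begin{proof}
By Lemma \ref{id}(i) and \eqref{mu}, $e^{\cC s}(1+|\cM(0)|^2)$ is a bounded submartingale. So $|\cM(0)|\le\cC$. This bounds $U(0)^{-1}$ and $P_2U(0)^{-1}P_2^\top$, and gives
\begin{equation}\label{P2}
|P_2|^2\le\cC|U(0)|\le\cC|U(s)|\le\cC|V(s)|.
\end{equation}
By (H3), the three terms of \eqref{LV} containing $Z_0$ add up to at least $-\delta^{-1}P_2^\top G_2P_2$. Thus, at $t=s$,
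$$
\cL|V|^2=|V'|^2+2\tr(V\cL V)\ge|V'|^2-\cC|V||V'|-\cC(1+|V|^2)\ge-\cC(1+|V|^2).
$$
Let $h_s=1+|V(s,s)|^2$, and take a grid $s_i$ of step $\Delta$ from a given time to $T$. Apply It\^o's formula to $|V(s_i)|^2$ on $[s_i,s_{i+1}]$. By \eqref{mu}, \eqref{off} and $V(s_i)\le e^{2\lambda\Delta}V(s_{i+1})$,
$$
h_{s_i}\le e^{\cC\Delta}\,\E_{s_i}\Big[h_{s_{i+1}}+\cC_K\Delta^{1/4}\int_{s_i}^{s_{i+1}}(1+|z|^2)ds\Big].
$$
Iterating and letting $\Delta\to0$ gives $h_s\le e^{\cC T}\E_sh_T$. With \eqref{P2} this bounds $U(0)$ and $P_2$.
\end{proof}

\begin{lemma}\label{peak}
There are $\Delta,L>0$ with the following property. For every $t_0\in[0,T]$ and $\bar y\in K$ there is a function $\phi_{\bar y}$, smooth with bounded derivatives near $K$, such that
\begin{equation}\label{phi}
\phi_{\bar y}(\bar y)=0,\quad\phi_{\bar y}(y)\ge|y-\bar y|^2,\quad|\nabla\phi_{\bar y}|\le L,\quad\tfrac12\nabla^2\phi_{\bar y}[z,z]-\mu\nabla\phi_{\bar y}\,f\ge|z|^2-L
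\end{equation}
for all $y\in K$, $z\in\bH$, $\mu\in[0,1]$ and all parameters in $\bA\times\bB$ with $|s-t_0|\le\Delta$.
\end{lemma}

\begin{proof}
Write $\bar y=(\bar U,\bar P)$. In this paragraph all functions of $t$ are evaluated at $t_0$. Let $E=(\bar U+\bar P^\top G_2\bar P,\,-\bar P^\top G_2)$, so that $E\Xi=\bar U-\bar P^\top G_2(P_2-\bar P)$. Define
\begin{align*}
\phi^0&=\tr V+\tr(E\cM E^\top)-\tr(2\bar U+\bar P^\top G_2\bar P)\\
&=|(E\Xi-U)U^{-1/2}|^2+|G_2^{1/2}(P_2-\bar P)|^2.
\end{align*}
The first expression shows that $\phi^0$ is convex. The second shows that $\phi^0\ge0=\phi^0(\bar y)$. By Lemma \ref{id}, \eqref{off} and $N(s)\le G_2(s)$,
$$
\cL\phi^0\ge\tfrac\delta2|\Th|^2-\cC_K(1+|z|)-\cC_K\Delta^{1/4}|z|^2.
$$

On $K$ we have $|\Th|\le\cC_K(1+|z|)$, and hence
$$
|f_2|\le\cC_K(1+|z|+|\Th||z|),\qquad|f_1|\le\cC_K(1+|z|+|\Th||z|+|\La_2|^2).
$$
Let $\psi=3|U-\bar U|_{\bH_0}^2+\lambda_1|P_2-\bar P|^2$, with $\lambda_1\ge3$ large enough to absorb the term $|\La_2|^2$. Then $\cL\psi\ge2|z|^2-\cC_K(1+|\Th|^2)$. Take $\phi_{\bar y}=\psi+\lambda_2\phi^0$, with $\lambda_2$ large and then $\Delta$ small. This gives \eqref{phi} for $\mu=1$. The case $\mu=0$ follows from convexity of $\phi^0$, and the others from \eqref{mu}.
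\end{proof}

\section{Solvability of a class of quadratic BSDEs}\label{s4}

In this section $\bH$ is any separable Hilbert space, $K\subset\bH$ is compact and convex, and $\bA,\bB$ are compact metric spaces. The time interval is $[T_0,T]$. We assume the following.

\medskip\noindent{\bf(A1)} The generator $f$ has the form \eqref{form} with bounded Lipschitz $q,\ell,g$. The parameter process $\alpha$ is continuous and adapted, and $\beta$ is progressively measurable.

\smallskip\noindent{\bf(A2)} For each $\bar y\in K$ there is a function $\phi_{\bar y}$, smooth with bounded derivatives near $K$, that satisfies \eqref{phi} on $K$ for all $z$, all $\mu\in[0,1]$ and all parameters.

\smallskip\noindent{\bf(A3)} For any parameter processes and any progressively measurable $\mu\in[0,1]$, a bounded solution of $dy=-\mu f\,ds+z\,dW$ that ends in $K$ takes values in $K$.

\begin{theorem}\label{abs}
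Under {\rm(A1)--(A3)}, for every $\cF_T$-measurable $\xi\in K$ the equation
$$
dy=-f(\alpha,\beta,y,z)ds+z\,dW,\qquad y_T=\xi,
$$
has a solution with $y\in K$ and $z\in{\rm BMO}$.
\end{theorem}

We enlarge $L$ so that it also bounds $q,\ell,g$ and their Lipschitz constants. We use a standard property of the Brownian filtration. Every stopping time $\sigma>0$ is \emph{announced} by stopping times $\sigma_j<\sigma$ increasing to $\sigma$, and $\cF_\sigma=\bigvee_j\cF_{\sigma_j}$. For the regularization of submartingales and the section theorem we refer to \cite{DM}. Minimizers over random compact sets are always chosen measurably.

\subsection{Approximate solvability}

Let $\tau\le\sigma$ be stopping times. A \emph{path} for $f$ on $[\tau,\sigma]$ is a $K$-valued adapted c\`adl\`ag process $y$ with
$$
dy=-f\,ds+z\,dW+de,
$$
where $\int|z|^2ds<\infty$ and $e$ has finite variation. Let $\Var(\tau,\sigma)$ be the total variation of $e$ on $(\tau,\sigma]$. Its mean is the \emph{defect} of the path. Paths can be concatenated, and a mismatch at the junction counts as a jump of $e$. A constant path has $\Var(\tau,\sigma)\le L(\sigma-\tau)$.

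By It\^o's formula and (A2),
\begin{equation}\label{ito}
\phi_{\bar y}(y_\tau)+\E_\tau\int_\tau^\sigma|z|^2ds\le\E_\tau\big[\phi_{\bar y}(y_\sigma)+L(\sigma-\tau)+L\Var(\tau,\sigma)\big].
\end{equation}
In particular,
\begin{align}
\E_\tau\int_\tau^\sigma|z|^2ds&\le\cC\big(1+\E_\tau\Var(\tau,\sigma)\big),\label{en}\\
|y_\tau-\bar y|^2&\le L\,\E_\tau\big[|y_\sigma-\bar y|+\sigma-\tau+\Var(\tau,\sigma)\big].\label{li}
\end{align}
By continuity, \eqref{li} extends to $\cF_\tau$-measurable $\bar y$. These inequalities hold for $\mu f$ and for any parameter processes. They also hold for the generator $q(a,y)[z,z]$, as one sees by scaling $z$ in \eqref{phi}.

\begin{lemma}\label{change}
Let $y^j$ be paths for generators $f^j$, on intervals of bounded length, with $\E\int|z^j|^2ds$ bounded. Suppose that $|\tilde f^j(y,0)|\le L$ and
$$
|f^j-\tilde f^j|\le\mu^j|z|^2+\nu^j(1+|z|),
$$
where $\mu^j,\nu^j$ are progressively measurable and, on these intervals, $\sup\mu^j\to0$ in probability and $\E\int(\nu^j)^2ds\to0$. Then there are paths for $\tilde f^j$ with the same end points, whose defects exceed those of $y^j$ by at most $o(1)$.
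\end{lemma}

\begin{proof}
Choose $\kappa_j\to0$ with $\bP(\sup\mu^j>\kappa_j)\to0$. Freeze $y^j$ from the first time that $\mu^j>\kappa_j$, and jump to the old end point at the final time. The defect grows by at most $\cC\big(\kappa_j+(\E\int(\nu^j)^2ds)^{1/2}+\bP(\sup\mu^j>\kappa_j)\big)$.
\end{proof}

\begin{lemma}\label{approx}
For every $t\in(T_0,T]$ and every $\cF_t$-measurable $\eta\in K$, there are paths on $[T_0,t]$ that end at $\eta$ and have arbitrarily small defect.
\end{lemma}

\begin{proof}
{\bf Step 1.} Consider constant parameters on an interval $[s_0,s_1]$ and a terminal value $\eta=G(W_{s_1}-W_{s_0})$, with $G:\R\to K$ Borel. We find paths with deterministic initial value and arbitrarily small defect. This is a soft version of the regularity theory in \cite{XZ}.

The generators $f_j=\min\{1,(j+1-|z|)^+\}f$ are bounded and Lipschitz. By Picard iteration and the Markov property, the corresponding BSDEs, driven by a Brownian motion started from $x$ at time $t$, have solutions $u_j(s,x+W_s-W_t)$ with $u_j$ Borel and $u_j(s_1,\cdot)=G$. By (A3), $u_j$ takes values in $K$.

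We claim that $(u_j)$ is equicontinuous at every $(t,x)$ with $t<s_1$. Fix $\theta\in(0,1)$, an integer $p$ and $r_0<s_1-t$. By \eqref{en}, for each $j$ there is $r\in\{r_0,\theta r_0,\dots,\theta^{p-1}r_0\}$ with $\E\int_{t+\theta r}^{t+r}|z^j|^2ds\le\cC/p$. Hence
$$
\E|u_j(t+r,x+W_r)-u_j(t+\theta r,x+W_{\theta r})|\le\cC(p^{-1/2}+r_0).
$$
The Gaussian pair $(W_{\theta r},W_r)$ has correlation $\sqrt\theta$. Its law is therefore within $o_\theta(1)$ of the product of its marginals in total variation, as $\theta\to0$. By Fubini's theorem there is $\bar y\in K$ with
$$
\E|u_j(t+r,x+W_r)-\bar y|\le\kappa:=\cC\big(p^{-1/2}+r_0+o_\theta(1)\big).
$$
For $(t',x')$ in a neighbourhood of $(t,x)$ that does not depend on $j$, the same bound holds with $x'+W_{t+r-t'}$ in place of $x+W_r$ and $2\kappa$ in place of $\kappa$. Then \eqref{li} gives $|u_j(t',x')-\bar y|^2\le\cC\kappa$ on that neighbourhood. As $\kappa$ can be made arbitrarily small, the claim follows.

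Pass to a locally uniformly convergent subsequence, and put $y^j_s=u_j(s,W_s-W_{s_0})$. For $s'<s_1$, It\^o's formula gives
$$
\E\int_{s_0}^{s'}|z^j-z^l|^2ds\le\cC\,\E\Big[\sup_{[s_0,s']}|y^j-y^l|\Big(1+\int_{s_0}^{s'}(|z^j|^2+|z^l|^2)ds\Big)\Big].
$$
The right side tends to $0$, because the uniform BMO bound \eqref{en} bounds $\int|z^j|^2ds$ in $L^2$. So $|z^j|^2$ is uniformly integrable on $[s_0,s']\times\Omega$, and the defect of $y^j$ for $f$ on $[s_0,s']$ tends to $0$. Finally, \eqref{li} with $\bar y=\E_{s'}\eta$ shows that $\E|y^j_{s'}-\eta|\to0$ as $s'\uparrow s_1$, uniformly in $j$. Freeze $y^j$ at $s'$ and jump to $\eta$ at $s_1$.

{\bf Step 2.} In general, take a fine grid $(s_i)$ of $[0,t]$ containing $T_0$, and finite-valued quantizations $\zeta_i$ of the increments $W_{s_i}-W_{s_{i-1}}$. We can choose data $(\bar\alpha,\bar\beta,\bar\eta)$ with the following properties. On $[s_i,s_{i+1})$ the pair $(\bar\alpha,\bar\beta)$ is constant and is a function of $\zeta_1,\dots,\zeta_i$. The variable $\bar\eta\in K$ is a function of all the $\zeta_i$. The quantities $\sup d(\alpha,\bar\alpha)$, $\int d(\beta,\bar\beta)^2ds$ and $|\eta-\bar\eta|$ are as small in probability as we wish.

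Apply Step 1 backward along the grid, once for each of the finitely many histories. This gives paths for the new data with arbitrarily small defect. Conclude by \eqref{en}, Lemma \ref{change} and a final jump to $\eta$.
\end{proof}

\subsection{The set of good starting points}

For an $\cF_\tau$-measurable $\eta\in K$ and an $\cF_\sigma$-measurable compact set $\Gamma\subset K$, the \emph{price} of a path on $[\tau,\sigma]$ is
$$
\E\big[|y_\tau-\eta|+\Var(\tau,\sigma)+\dist(y_\sigma,\Gamma)\big].
$$
We write $(\tau,\eta)\rightsquigarrow(\sigma,\Gamma)$ if the price can be made arbitrarily small.

For dyadic points $t$ of $[T_0,T]$ and $x\in K$, let $\cV^0_t(x)$ be the essential infimum of $\E_t[|y_t-x|+\Var(t,T)]$ over the paths on $[t,T]$ that end at $\xi$. This family is directed downward, since paths can be pasted over events of $\cF_t$. The function $\cV^0_t$ is bounded and $1$-Lipschitz in $x$. Prefixing a constant path shows that $\cV^0_t(x)+Lt$ is a submartingale. So $\cV^0$ has one-sided limits in $C(K)$ along the dyadic points.

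Let $\cV_t$ be the right limit for $t<T$, and let $\cV_T(x)=|x-\xi|$. Then $\cV$ is an adapted c\`adl\`ag process in $C(K)$. Define
$$
S_t=\{x\in K:\cV_t(x)=0\}.
$$

\begin{lemma}\label{dpp}
Every path on $[\tau,\sigma]$ satisfies
\begin{equation}\label{sub}
\cV_\tau(y_\tau)\le\E_\tau\big[\Var(\tau,\sigma)+\cV_\sigma(y_\sigma)\big].
\end{equation}
If $\eta\in S_\tau$, then $(\tau,\eta)\rightsquigarrow(\sigma,S_\sigma)$.
\end{lemma}

\begin{proof}
Let $\tau_j$ be the first dyadic point of level $j$ strictly after $\tau$, with $\tau_j=T$ if $\tau=T$. A path ending at $\xi$ satisfies $\cV^0_{\tau_j}(y_{\tau_j})\le\E_{\tau_j}\Var(\tau_j,T)$. In the limit, $\cV_\tau(y_\tau)\le\E_\tau\Var(\tau,T)$.

On the other hand, pasting gives nearly optimal paths from $(\tau_j,\eta)$, and we may prefix the constant $\eta$ to them. Hence for every $\cF_\tau$-measurable $\eta\in K$ there are paths ending at $\xi$ for which
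$$
\E_\tau\big[|y_\tau-\eta|+\Var(\tau,T)\big]\to\cV_\tau(\eta)\quad\text{in }L^1.
$$
Appending such paths at $(\sigma,y_\sigma)$ proves \eqref{sub}. If $\eta\in S_\tau$, these paths satisfy $\E\cV_\sigma(y_\sigma)\to0$. Since $K$ is compact, $\dist(y_\sigma,S_\sigma)\to0$ in probability.
\end{proof}

Let $\mathfrak K$ be the compact space of nonempty compact subsets of $K$, with the Hausdorff metric $d_H$.

\begin{lemma}\label{reg}
Almost surely, $S_t\in\mathfrak K$ for all $t$, the map $t\mapsto S_t$ has left and right limits everywhere, and
$$
S_{t-}=\{x\in K:\cV_{t-}(x)=0\},\qquad S_{t+}\subset S_t.
$$
\end{lemma}

\begin{proof}
For $\bar y$ in a countable dense subset of $K$ and an integer $p$, consider the c\`adl\`ag process
$$
m^p_t=\min_{x\in K}\big[\phi_{\bar y}(x)+p\cV_t(x)\big].
$$
Apply Lemma \ref{approx} to a minimizer at time $t$, and use \eqref{ito} and \eqref{sub}. This shows that $m^p_t+Lt$ is a submartingale. Since $m^p_T\le\phi_{\bar y}(\xi)$, it is bounded uniformly in $p$. So $S_t$ and $S_t^-:=\{\cV_{t-}=0\}$ are nonempty for all $t$, and
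$$
m^p_t\uparrow m_t:=\min_{S_t}\phi_{\bar y},\qquad m^p_{t-}\uparrow m^-_t:=\min_{S^-_t}\phi_{\bar y}.
$$
By the upcrossing inequality and Fatou's lemma, $m_t+Lt$ crosses each rational interval finitely often. Thus $m$ has one-sided limits everywhere.

Clearly $m^-_t\le m_{t-}$. Let $\tau_j\ge T_0$ announce a stopping time $\tau\in(T_0,T]$. Then $\E[m^p_{\tau_j}+L\tau_j]\le\E[m^p_{\tau-}+L\tau]$. Letting $p\to\infty$ and then $j\to\infty$ gives $\E m_{\tau-}\le\E m^-_\tau$. By the predictable section theorem, almost surely $m_{t-}=m^-_t$ for all $t$.

Finally, $\dist(\bar y,\Gamma)^2\le\min_\Gamma\phi_{\bar y}\le L\dist(\bar y,\Gamma)$ for $\Gamma\in\mathfrak K$. So the continuous functions $\Gamma\mapsto\min_\Gamma\phi_{\bar y}$ separate the points of the compact space $\mathfrak K$, and they determine its topology. The assertions about limits follow. The inclusion follows from right continuity of $\cV$.
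\end{proof}

Put $S_{T+}=S_T=\{\xi\}$. The set $S_{t+}$ may be smaller than $S_t$, because a point of $S_t$ may need a large and very fast motion just after $t$. The next lemma shows that this motion can be carried out just before $t$ instead.

\begin{lemma}\label{ant}
Let $\tau\le\sigma$, with $\tau<\sigma$ on $\{\sigma<T\}$. If $\eta\in S_\tau$, then $(\tau,\eta)\rightsquigarrow(\sigma,S_{\sigma+})$.
\end{lemma}

\begin{proof}
For deterministic $(a,\Gamma,x)\in\bA\times\mathfrak K\times K$, let $h(a,\Gamma,x)$ be the infimum of the prices, from $x$ to $\Gamma$, of paths on $[0,1]$ for the generator $q(a,y)[z,z]$. This function is bounded, and it is Lipschitz by \eqref{en}. The generator is homogeneous of degree two in $z$. By Brownian scaling, $[0,1]$ may therefore be replaced by an interval of any positive length.

{\bf Step 1.} We show that $h(\alpha_\sigma,S_{\sigma+},\zeta)=0$ for every $\cF_\sigma$-measurable $\zeta\in S_\sigma$.

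Let $\sigma_r=(\sigma+r)\wedge T$. By Lemma \ref{dpp} there is a path from $(\sigma,\zeta)$ to $(\sigma_r,S_{\sigma_r})$ of price at most $r$. As $r\downarrow0$ we have $S_{\sigma_r}\to S_{\sigma+}$. Apply Lemma \ref{change} with $\mu=L\,d(\alpha_t,\alpha_\sigma)$ and $\nu=L$, and extend the resulting path as a constant up to $\sigma+r$. We get paths for $q(\alpha_\sigma,\cdot)$ on $[\sigma,\sigma+r]$, from $\zeta$ to $S_{\sigma+}$, whose prices tend to $0$.

The Brownian motion $W_{\sigma+\cdot}-W_\sigma$ is independent of $\cF_\sigma$, and together they generate the later filtration. Conditionally on $\cF_\sigma$, each of these paths is thus a competitor in the definition of $h(\alpha_\sigma,S_{\sigma+},\zeta)$. Hence $\E h(\alpha_\sigma,S_{\sigma+},\zeta)=0$.

{\bf Step 2.} On $\{\tau=\sigma=T\}$ we have $\eta=\xi$, so we work on $\{\tau<\sigma\}$. Take a path $y$ from $(\tau,\eta)$ to $(\sigma,S_\sigma)$ of price at most $\e$, and let $\zeta\in S_\sigma$ be nearest to $y_\sigma$. Then $\E|y_{\sigma-}-\zeta|\le\e$.

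Choose $\rho_j\ge\tau$ announcing $\sigma$, and finite-valued $\cF_{\rho_j}$-measurable triples $(a_j,\Gamma_j,x_j)$ that converge to $(\alpha_\sigma,S_{\sigma+},\zeta)$ in probability. By Step 1, $\E h(a_j,\Gamma_j,x_j)\to0$. Choose constants $r_j>0$ with $\bP(\rho_j+r_j>\sigma)\to0$.

On $[\rho_j,\rho_j+r_j]$ run a path that is $1/j$-optimal for $h(a_j,\Gamma_j,x_j)$, driven by $W_{\rho_j+\cdot}-W_{\rho_j}$. Keep it constant afterwards, and stop it at $\sigma$. Its price from $x_j$ to $S_{\sigma+}$ tends to $0$. By Lemma \ref{change}, with $\mu=L\,d(\alpha_t,a_j)$ and $\nu=L$, we may replace it by a path for $f$ with the same property. Follow $y$ up to $\rho_j$ and this path afterwards. The total price is at most $2\e+o(1)$.
\end{proof}

\begin{lemma}\label{track}
Let $\eta\in S_{\tau+}$ and $\e>0$. There is a path on $[\tau,T]$ with $y_\tau=\eta$, defect at most $\e$, and
$$
\bP\Big(\sup_{\tau\le t\le T}\dist(y_t,S_{t+})\ge\e\Big)\le\e.
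$$
\end{lemma}

\begin{proof}
Let $\tau_0=\tau$. Let $\tau_{i+1}$ be the first $t>\tau_i$ with $d_H(S_t,S_{t+})>\e/4$, or $T$ if there is none. By Lemma \ref{reg}, $\tau_i<\tau_{i+1}$ unless $\tau_i=T$, and almost surely $\tau_i=T$ for large $i$. It suffices to join any $\eta_i\in S_{\tau_i+}$ to a point of $S_{\tau_{i+1}+}$ by a path on $[\tau_i,\tau_{i+1}]$ for which the defect and $\bP(\sup_t\dist(y_t,S_{t+})\ge\e/2)$ are both arbitrarily small.

On $\{\tau_i<T\}$, let $\rho$ be the minimum of $\tau_i+r$ and the first term beyond $\tau_i$ of a sequence announcing $\tau_{i+1}$. Then $\tau_i<\rho<\tau_{i+1}$. Stay at $\eta_i$ until $\rho$, and jump to a nearest point $\eta'\in S_{\rho+}$. Since $S_{t+}$ is right continuous, this part meets our requirements when $r$ is small.

Fix such an $r$. Lemma \ref{ant} and a final jump give paths $y^j$ on $[\rho,\tau_{i+1}]$ that end in $S_{\tau_{i+1}+}$ and whose prices from $\eta'$ tend to $0$. By \eqref{sub} and Doob's inequality, along a subsequence $\sup_t\cV_t(y^j_t)\to0$ almost surely. We claim that then
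$$
\limsup_j\ \sup_t\dist(y^j_t,S_{t+})\le\e/4.
$$
Fix a sample point and let $t_j\in[\rho,\tau_{i+1})$, $t_j\to t$ and $y^j_{t_j}\to x$. Passing to a subsequence, we have two cases. If $t_j<t$ for all $j$, then $\cV_{t-}(x)=0$, so $x\in S_{t-}=\lim S_{t_j+}$ by Lemma \ref{reg}. If $t_j\ge t$ for all $j$, then $\tau_i<t<\tau_{i+1}$, $x\in S_t$ and $S_{t_j+}\to S_{t+}$, while $d_H(S_t,S_{t+})\le\e/4$. This proves the claim. Take $j$ large.
\end{proof}

\subsection{Exact solvability}

\begin{proof}[Proof of Theorem \ref{abs}]
{\bf Step 1.} For any $\gamma\ge1$ and $\e\in(0,1)$ we construct a path $(y,z,e)$ on $[T_0,T]$ with $y_T=\xi$ and
\begin{equation}\label{decay}
\int_{T_0}^Tw_t\,|de_t|\le\e\quad\text{a.s.},\qquad w_t=\exp\Big(\gamma\int_{T_0}^t\varrho\,ds\Big),\quad\varrho=1+|z|^2.
\end{equation}
By \eqref{en}, there is $\cC_0$ such that $\E\int\varrho\,ds\le\cC_0$ for every path of defect at most $1$. Put
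$$
n_j=2^j\cC_0,\qquad\e_j=2^{-j-1}\e\exp\big(-\gamma(n_1+\dots+n_j)\big).
$$
Start with $\sigma_0=T_0$ and $\eta_0\in S_{T_0+}$. Given $\sigma_{j-1}$ and $\eta_{j-1}\in S_{\sigma_{j-1}+}$, take the path of Lemma \ref{track} with tolerance $2^{-j}\e_j$. Let $\theta$ be the infimum of the times $t\le T$ at which
$$
\Var(\sigma_{j-1},t)\ge\e_j,\quad\text{or}\quad\dist(y_t,S_{t+})\ge\e_j,\quad\text{or}\quad\int_{\sigma_{j-1}}^t\varrho\,ds\ge n_j.
$$
Set $\theta=T+1$ if there is no such time. By right continuity $\theta>\sigma_{j-1}$. By Lemma \ref{track} and Markov's inequality, $\bP(\theta\le T)\le3\cdot2^{-j}$.

Announcing $\theta$, we find a stopping time $\sigma_j\in[\sigma_{j-1},T]$ with $\sigma_j<\theta$ and $\bP(\sigma_j<T)\le4\cdot2^{-j}$. Follow the path until $\sigma_j$, and then jump to a nearest point $\eta_j\in S_{\sigma_j+}$. Since we stopped strictly before $\theta$, this round almost surely adds at most $2\e_j$ to the variation and at most $n_j$ to $\int\varrho\,ds$. Almost surely $\sigma_j=T$ for some $j$, and then $\eta_j=\xi$. This proves \eqref{decay}. By \eqref{en}, $z\in$ BMO.

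{\bf Step 2.} We look for an exact solution $(y+p,z+\pi)$. Thus we must solve
\begin{equation}\label{corr}
p_t=\int_t^T\big[f(y+p,z+\pi)-f(y,z)\big]ds+e_T-e_t-\int_t^T\pi\,dW.
\end{equation}
We work in the Banach space of adapted c\`adl\`ag $p$ and progressively measurable $\pi$, with norm
$$
\|(p,\pi)\|^2=\sup_\tau\Big\|w_\tau^2|p_\tau|^2+\E_\tau\int_\tau^Tw^2(\gamma\varrho|p|^2+|\pi|^2)ds\Big\|_{L^\infty}.
$$

First replace the bracket in \eqref{corr} by a given process $G$ with $|G|\le\sqrt\varrho\,k_1+k_2$, where
$$
\E_\tau\int_\tau^Tw^2k_1^2ds\le N_1^2,\qquad\E_\tau\int_\tau^Twk_2\,ds\le N_2
$$
for all $\tau$. Conditional expectation and martingale representation give a solution. Since $\int_t^T(w_t/w_s)^2\varrho\,ds\le1/(2\gamma)$, the Cauchy--Schwarz inequality and \eqref{decay} yield
$$
w_t|p_t|\le\nu:=N_1/\sqrt{2\gamma}+N_2+\e.
$$
Apply It\^o's formula to the bounded process $w^2|p|^2$, with localization. Use $2|p|\sqrt\varrho\,k_1\le\gamma\varrho|p|^2+k_1^2/\gamma$, and bound the contribution of $e$ by $w^2(|p_-|+|p|)|de|$. This gives
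$$
\E_\tau\int_\tau^Tw^2(\gamma\varrho|p|^2+|\pi|^2)ds\le\nu^2+N_1^2/\gamma+2\nu(N_2+\e)\le3\nu^2.
$$
Hence $\|(p,\pi)\|\le2\nu$. When $e$ is absent, the same holds with $\e=0$.

Now take two pairs $(p,\pi)$ and $(p',\pi')$ in the ball of radius $r\le1$, and write $(\hat p,\hat\pi)$ for their difference. By (A1), the corresponding brackets differ by at most $\sqrt\varrho\,k_1+k_2$, where
$$
k_1=\cC(\sqrt\varrho\,|\hat p|+|\hat\pi|),\qquad k_2=\cC\big(|\pi|^2|\hat p|+(|\pi|+|\pi'|)|\hat\pi|\big).
$$
As $w\ge1$, we may take $N_1=\cC\|(\hat p,\hat\pi)\|$ and $N_2=\cC r\|(\hat p,\hat\pi)\|$, with $\cC$ depending only on $L$. So the Picard map of \eqref{corr} has Lipschitz constant at most $\cC(\gamma^{-1/2}+r)$ on the ball. It sends $0$ to an element of norm at most $2\e$.

Choose $\gamma$ and $r$ so that this Lipschitz constant is at most $1/2$, and carry out Step 1 with this $\gamma$ and $\e=r/4$. The Picard map is then a contraction of the ball. Its fixed point gives a bounded solution with $z+\pi\in$ BMO. It takes values in $K$ by (A3).
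\end{proof}

\section{Solvability of the ERE}\label{s5}

\begin{proof}[Proof of Theorem \ref{main}]
Take $K^*$ from Proposition \ref{apriori}, enlarged if necessary to contain the terminal values. Choose $K^0$ with $K^*$ in its interior, and $\chi^0$ equal to $1$ on $K^*$. Divide $[0,T]$ into intervals of length at most the number $\Delta$ of Lemma \ref{peak}. On each of them, restrict $\bA$ to the parameters whose time lies in that interval.

The generator $\chi f$ satisfies (A1) by \eqref{form}, (A2) by Lemma \ref{peak}, and (A3) by Lemma \ref{inv}. Apply Theorem \ref{abs} on these intervals, beginning with the last. We obtain a solution of
$$
dy=-\chi f\,ds+z\,dW,\qquad y_T=\xi,
$$
on $[0,T]$, with $y\in K$ and $z\in$ BMO. By Proposition \ref{apriori}, $\chi(y)\equiv1$. So $P_1=U-cI$ and $P_2$ satisfy \eqref{ERE}--\eqref{diag}.

It remains to show that $P_1\ge0$. Let $X$ be the closed-loop state from $(s,x)$. By \eqref{R}, $\lan U(0)X,X\ran+\frac\delta2\int|\Th X|^2$ is a nonnegative local supermartingale. Thus $\Th X$ is square integrable and $\E\sup|X|^2<\infty$. The local supermartingale $\lan P_1(t,\cdot)X,X\ran$ is therefore a supermartingale, and
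$$
\lan P_1(t,s)x,x\ran\ge\E_s\lan G_1(t)X(T),X(T)\ran\ge0.
$$
Proposition \ref{ver} now provides the equilibrium strategy.
\end{proof}

\section{Non-uniqueness and non-existence}\label{s6}

We prove Theorem \ref{sharp}. In both examples $A,B,C,\wh A,\wh B,\wh C,\wh D,Q,M$ vanish, $R=1$, and the weights do not depend on $t$. The generator of the ERE is then homogeneous of degree two in $(\La_1,\La_2)$.

Fix disjoint closed intervals $I_1<I_2<\cdots$ in $(0,T)$. Let $\epsilon_l$ be the sign of the increment of $W$ over $I_l$, and let $\nu$ be the first $l$ with $\epsilon_l=-1$. We prescribe constant values of $D$ and $N$ on $I_l$ for $l\le\nu$. We interpolate linearly in the gaps, and keep the coefficients constant before $I_1$ and after $I_\nu$. Since $\nu<\infty$ almost surely, they are adapted and continuous.

The pair $I_{2l-1},I_{2l}$ is called cycle $l$. In this cycle, $(i,i')=(1,2)$ if $l$ is odd and $(i,i')=(2,1)$ if $l$ is even. Let $e_1,e_2$ be the standard basis of $\R^2$.

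\subsection{A continuum of equilibria}

Let $n=1$ and $G_2=I$. Take $(D,N)=(1,e_ie_i^\top)$ on $I_{2l-1}$ and $(D,N)=(0,0)$ on $I_{2l}$. Put
$$
(G_1,H)=\begin{cases}(1,\ 48e_{i'}-e_i),&\nu=2l-1,\\(0,\ 96e_{i'}-46e_i),&\nu=2l.\end{cases}
$$
Then (H1)--(H3) hold. We construct solutions that are constant in the gaps and after $I_\nu$. On $I_l$, $l\le\nu$, they are smooth functions of the martingale $x=\E_s\epsilon_l\in[-1,1]$.

On $I_{2l}$ the generator vanishes, and we take an affine function of $x$. On $I_{2l-1}$ put $g=\lan P_2,e_i\ran$, $h=\lan P_2,e_{i'}\ran$ and $w=1+P_1+g^2$. By It\^o's formula the ERE holds if, with derivatives taken in $x$,
\begin{equation}\label{ode}
w''+4w'\vartheta+2w\vartheta^2=0,\quad g''+2g'\vartheta=0,\quad h''+2h'\vartheta=0,\qquad\vartheta=-\frac{w'+hh'}w.
\end{equation}
One solution is $(w,g,h)=(3,x,48)$. At $x=-1$ it gives the terminal value for $\nu=2l-1$. At $x=1$ it gives the midpoint of $(2,48e_i)$ and the terminal value for $\nu=2l$. So the ERE has a solution that equals $(2,48e_{i'})$ at the start of every cycle that is reached.

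The linearization of \eqref{ode} at this solution is
$$
\tilde w''=\tilde h''=0,\qquad\tilde g''=-2\tilde\vartheta,\qquad\tilde\vartheta=-(\tilde w'+48\tilde h')/3,
$$
and its Dirichlet problem is uniquely solvable. Let $d_l$ be the deviation of $(P_1,g,h)$ from $(2,0,48)$ at the start of cycle $l$. By the implicit function theorem, solving backward through one cycle defines a smooth map $d_l=\mathcal T(d_{l+1})$ near $0$. It is the same for all $l$, and $\mathcal T(0)=0$.

If $d_{l+1}=(a,b,c)$, then $(\tilde w,\tilde g,\tilde h)$ vanishes at $x=-1$ and equals $(a/2+c,\,c/2,\,b/2)$ at $x=1$. Hence $\tilde\vartheta=-(a+2c+48b)/12$, and evaluation at $x=0$ gives
$$
\mathcal T'(0)(a,b,c)=\Big(\frac{a+2c}4,\ \frac{c-a-48b}{12},\ \frac b4\Big).
$$
This matrix has determinant $-1/64$ and trace $-15/4$. It is invertible and has an eigenvalue of modulus greater than $1$. By the unstable manifold theorem, a continuum of points $d_1$ extend to small sequences with $d_l=\mathcal T(d_{l+1})$ for all $l$.

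Each such sequence gives a bounded solution of \eqref{ERE}--\eqref{diag} with $P_1\ge0$. Its martingale part is in BMO, since each interval contributes a bounded conditional energy and the next one is reached with probability $1/2$. By Proposition \ref{ver}, these solutions give distinct equilibrium strategies. This proves (i).

\subsection{A problem without equilibrium}

Let $n=2$, $D=(0,1)^\top$ and, for now, $G_1=G_2=0$. Take $N=e_{i'}e_{i'}^\top$ on $I_{2l-1}$ and $N=0$ on $I_{2l}$. Let $J\ge1$ be an unbounded integer random variable that is known before $I_1$.

The matrix $H$ has columns $\varphi_T$ and $b_T$. Set $\varphi_T=(1,1)^\top$ if $\nu>2J$, and $\varphi_T=0$ otherwise. To define $b_T$, start from $(1,1)^\top$. Add $-16\epsilon_{2l-1}e_i$ at step $2l-1$ and $16\epsilon_{2l}e_i$ at step $2l$, and stop after step $\min(\nu,2J)$. A cycle with two positive signs returns to $(1,1)^\top$, so $H$ is bounded.

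Suppose that the ERE has a solution. Write $P_2=(\varphi,b)$, $\La_2=(\psi,\Gamma)$ and $\Th=(\theta_0,\theta)$ by columns, and let $(p_0,p)$ be the second row of $P_1$. Then
$$
db=\Gamma(dW-\theta ds),\qquad d\varphi=\psi dW-\Gamma\theta_0ds,\qquad dP_1=(\Th^\top\cK\Th-\La_2^\top N\La_2)ds+\La_1dW.
$$

Consider an interval $[s,s']$ and an event of $\cF_s$. Suppose that on this event $p(s')=p_0(s')=0$, and that $b(s')$ lies in a fixed affine subspace whose direction is annihilated by $N$ throughout $[s,s']$. Since $\theta\in$ BMO, Girsanov's theorem makes $b$ a bounded martingale under an equivalent measure. So $b$ stays in that subspace, and $N\Gamma=0$. Then $p$ is a nonnegative submartingale ending at $0$, which forces $p=0$ and $\theta=0$. Next, $p_0$ is a martingale, so $p_0=0$. Thus $b$ is a martingale, and \eqref{diag} gives
$$
\theta_0=-\frac{b^\top N\psi}{1+b^\top Nb}.
$$

This argument applies after the last step. By backward induction on each event $\{J=j\}$, it then applies on every earlier interval and gap. In the gaps $\varphi$ is constant, and on $I_{2l}$ it is a martingale. On $I_{2l-1}$ the component $\varphi_{i'}$ is a martingale and $\theta_0=-\psi_{i'}/2$, so that
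$$
\varphi(s)=\E_s\varphi(s')-\tfrac12\operatorname{Cov}_s\big(b(s'),\varphi_{i'}(s')\big).
$$
Let $\varphi^l$ be the value of $\varphi$ at the start of cycle $l$, when that cycle is reached. We obtain
$$
\varphi^{J+1}=(1,1)^\top,\qquad\varphi^l=\tfrac14\varphi^{l+1}+2\varphi^{l+1}_{i'}e_i.
$$
All entries are nonnegative, and $i$ and $i'$ are exchanged from one cycle to the next. Hence $\varphi^1_1\ge2^J$, which contradicts the boundedness of $P_2$. By Proposition \ref{ver} there is no equilibrium strategy.

To make $G_2$ positive, choose constants $\gamma\ge1+|H|^2$ and $\e=1/(2\gamma)$. Replace $(R,N,G_1,G_2)$ by
$$
\big(\tfrac12,\ N+\e I,\ \e(\gamma I-H^\top H),\ \e I\big).
$$
We have $\E_t|X(T)|^2=|x|^2+\E_t\int_t^T|u|^2ds$ and $\E_t|HX(T)|^2=|Y(t)|^2+\E_t\int_t^T|Z|^2ds$. So the cost changes only by $|x|^2/4$, and the equilibria are the same. This proves (ii). \qed

\end{document}
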